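# A Short Proof of Global Convergence for Line Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

LineBO (Kirschner et al., 2019) minimizes a function of many variables by solving one-dimensional problems on random lines. Its main guarantee is that, after $K$ lines solved to accuracy $\epsilon$, the simple regret is $\mathcal O\big((\log(1/\delta)/K)^{2/(d_e-1)}+\epsilon\big)$ with probability $1-\delta$, where $d_e$ is the effective dimension. We give a short proof with an explicit constant. The only geometric facts it needs are the volume of a half-ellipsoid and that a segment with endpoints on opposite sides of a hyperplane crosses it. The same argument shows that the good point on the line is feasible, which the original proof does not address. This requires a condition on the domain, and we show that the guarantee is false without one.

## 1. Introduction

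Many tuning problems have dozens of parameters, although the objective depends on only a few linear combinations of them. Kirschner et al. (2019) observed that searching along random lines exploits this structure without knowing it. Their global convergence theorem (their Proposition 1) rests on one estimate: a random line through the current iterate contains a $\tau$-optimal point with probability $\Omega(\tau^{(d_e-1)/2})$.

The original proof bounds the volume of the $\tau$-optimal set and then asserts this estimate. That step contains the difficulty. A line is searched only inside the domain, and it may reach the near-optimal cylinder only after leaving the domain. Volume alone does not imply the estimate (Example 1).

We avoid computing which directions hit the near-optimal set. Instead, we generate the line by joining the iterate to a *uniformly random point*, and ask that this point fall in a thin half-ellipsoid *behind* the minimizer. The segment between the two points then passes the minimizer closely in all relevant coordinates, and it is feasible because its endpoints are.

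### 1.1 Contributions

- We prove the global rate with the original dependence on $K$, $\delta$, $\epsilon$ and $d_e$. The whole argument is the two short proofs in Appendix A.1. It uses no spherical caps, special functions or integral geometry.
- We make the required condition on the domain explicit. The original statement allows any compact domain, and in that generality it is false, even with an interior minimizer.

### 1.2 Related Work

The outline of our proof, a quadratic upper bound followed by repeated trials, is that of Kirschner et al. (2019). Shilton et al. (2020) adapt their argument to subspaces of higher dimension, and Ngo et al. (2024) use their theorem as given.

The closest rigorous treatment of the hitting probability is by Cartis et al. (2021), who use conic intrinsic volumes and the Crofton formula for subspaces of any dimension. They also assume a strictly feasible minimizer. Their bounds in terms of $d_e$ are restricted to unconstrained problems, because the intersection may otherwise be infeasible (see their Section 7). Cartis et al. (2023) handle box constraints, but require subspaces of dimension at least $d_e$.

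Comparing a random line with a uniformly random point is a familiar idea from hit-and-run sampling (Smith, 1984), which Zabinsky et al. (1993) applied to optimization. We are not aware of an earlier use of the half-ellipsoid argument for this problem.

## 2. Problem Statement

We minimize $f$ over a compact set $\mathcal X\subset\mathbb R^d$ of diameter $D$. The minimum value is $f^*$, and the *simple regret* of a point $x$ is $f(x)-f^*$. We write $B(x,r)$ for the closed Euclidean ball.

**Assumption 1 (RKHS).** The objective lies in the reproducing kernel Hilbert space of a twice differentiable kernel $k$. That is, $\partial_x^a\partial_y^a k(x,y)$ exists and is continuous for all multi-indices $|a|\le2$ and all $x,y$ in an open set containing $\mathcal X$.

Every function in such a space is twice continuously differentiable (Steinwart & Christmann, 2008, Corollary 4.36). As in the original proof, this is the only consequence that is used.

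**Assumption 2 (Domain).** Some minimizer $x^*$ satisfies $B(x^*,r)\subset\mathcal X$ for some $r>0$. If the effective dimension (Definition 1) is smaller than $d$, then $\mathcal X$ is convex.

The first part supplies the condition $\nabla f(x^*)=0$, which Kirschner et al. impose in the lemma behind their theorem. Section 4.3 shows that neither part can be omitted. Remark 2 covers stationary minimizers on the boundary of product domains.

## 3. Line Bayesian Optimization

LineBO starts from a point $\hat x_0\in\mathcal X$. In iteration $i$, it draws a unit vector $l_i$ uniformly and independently of the past. It then runs a one-dimensional solver on

$$\mathcal L_i=(\hat x_{i-1}+\mathbb R\,l_i)\cap\mathcal X$$

and keeps the best point so far as $\hat x_i$. As in the original proof, *accuracy $\epsilon$* means that for every $K$,

$$f(\hat x_K)\le\min_{x\in\mathcal L_1\cup\dots\cup\mathcal L_K}f(x)+\epsilon. \tag{1}$$

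This holds when each line is solved to within $\epsilon$ and the values $f(\hat x_i)$ do not increase.

With noisy evaluations and valid confidence intervals, Bayesian optimization on $\mathcal L_i$ returns a point $\tilde x_i$ and a bound $u_i$ with $f(\tilde x_i)\le u_i\le\min_{\mathcal L_i}f+\epsilon$. Keeping the point with the smallest bound so far again gives (1). If the intervals can fail, their failure probability is added to $\delta$ below.

## 4. Convergence Analysis

### 4.1 Global Convergence

**Definition 1 (Effective dimension; Wang et al., 2016).** Let $\mathcal Y\subset\mathbb R^d$ be a linear subspace of least dimension such that $f(x)=f(Px)$ for all $x$, where $P$ is the orthogonal projection onto $\mathcal Y$. The effective dimension is $d_e=\dim\mathcal Y$.

Under our assumptions there is a constant $M$ such that

$$f(w)-f^*\le M\|P(w-x^*)\|^2\qquad\text{for all }w\in\mathcal X. \tag{2}$$

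Indeed, $f(w)=f(x^*+P(w-x^*))$ and $\nabla f(x^*)=0$, so Taylor's theorem gives (2) when $\|P(w-x^*)\|$ is small. Since $f$ is bounded on $\mathcal X$, enlarging $M$ covers the remaining points.

**Proposition 1 (Global convergence).** *Let Assumptions 1 and 2 hold, let $d_e\ge2$ and let $\delta\in(0,1)$. For every starting point and every $K\ge1$, LineBO with accuracy $\epsilon$ satisfies, with probability at least $1-\delta$,*

$$f(\hat x_K)-f^*\le MD^2\left(\frac{2(D/r)^d}{K}\log\frac1\delta\right)^{\frac{2}{d_e-1}}+\epsilon .$$

Appendix A.1 contains the proof. It also treats $d_e=1$, where the exponent is undefined.

The ambient dimension enters only through the constant, and on bounded domains this dependence is unavoidable (Example 3). It disappears if the invariant directions are unconstrained, that is, if $\mathcal X=A+\mathcal Y^\perp$ with $A\subset\mathcal Y$ compact. The projected lines are then uniformly random in $\mathcal Y$, so Proposition 1 applies to $A$ with $d=d_e$.

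### 4.2 Local Convergence

For completeness we record the second guarantee of Kirschner et al. It is independent of Proposition 1, and we claim no novelty for it. We state the feasibility of the comparison step, which the original proof uses tacitly.

**Proposition 2 (Local convergence).** *Let $f$ be $\alpha$-strongly convex and $\beta$-smooth on $\mathcal X_c\subset\mathcal X$, where it attains the minimum $f_c^*$. Suppose $\mathcal X_c$ contains the iterates and the points $\hat x_{i-1}-\beta^{-1}\langle\nabla f(\hat x_{i-1}),l_i\rangle l_i$. For unit directions drawn independently of the past with $\mathbb E[l_il_i^\top]=I/d$,*

$$\mathbb E[f(\hat x_K)]-f_c^*\le\frac{\epsilon\beta d}{\alpha}+\Big(1-\frac{\alpha}{\beta d}\Big)^K\big(f(\hat x_0)-f_c^*\big).$$

The proof in Appendix A.2 follows Stich et al. (2013).

### 4.3 Convergence under Domain Constraints

The following examples explain the form of Proposition 1 and play no part in its proof. All use exact line search and $f(x)=x_1^2+x_2^2$, which has $d_e=2$ and satisfies Assumption 1 for a polynomial kernel. They are verified in Appendix A.3.

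**Example 1 (Convexity).** There is a compact domain in $\mathbb R^3$ with an interior minimizer on which the rate fails, even if the constant may depend on the starting point.

**Example 2 (Interior minimizer).** There is a compact convex domain in $\mathbb R^3$ with $\nabla f(x^*)=0$ on which the rate fails for every constant that, like the original one, is independent of the starting point.

**Example 3 (Ambient dimension).** On $[-1,1]^d$, any constant valid for all starting points grows at least exponentially with $d$.

## 5. Conclusion

A random line supplies one coordinate of a near-optimal point by crossing a hyperplane. Only the other $d_e-1$ relevant coordinates have to be small by chance, and the probability of this is a ratio of volumes. This accounts for the exponent in the global rate of LineBO, and on a convex domain it also gives feasibility.

## References

Cartis, C., Massart, E., and Otemissov, A. Global optimization using random embeddings. arXiv:2107.12102, 2021.

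Cartis, C., Massart, E., and Otemissov, A. Bound-constrained global optimization of functions with low effective dimensionality using multiple random embeddings. *Mathematical Programming*, 198:997–1058, 2023.

Kirschner, J., Mutný, M., Hiller, N., Ischebeck, R., and Krause, A. Adaptive and safe Bayesian optimization in high dimensions via one-dimensional subspaces. *ICML*, 2019. arXiv:1902.03229.

Ngo, L., Ha, H., Chan, J., and Zhang, H. BOIDS: High-dimensional Bayesian optimization via incumbent-guided direction lines and subspace embeddings. arXiv:2412.12918, 2024.

Shilton, A., Gupta, S., Rana, S., and Venkatesh, S. Sequential subspace search for functional Bayesian optimization incorporating experimenter intuition. arXiv:2009.03543, 2020.

Smith, R. L. Efficient Monte Carlo procedures for generating points uniformly distributed over bounded regions. *Operations Research*, 32:1296–1308, 1984.

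Steinwart, I. and Christmann, A. *Support Vector Machines*. Springer, 2008.

Stich, S. U., Müller, C. L., and Gärtner, B. Optimization of convex functions with Random Pursuit. *SIAM Journal on Optimization*, 23:1284–1309, 2013.

Wang, Z., Hutter, F., Zoghi, M., Matheson, D., and de Freitas, N. Bayesian optimization in a billion dimensions via random embeddings. *Journal of Artificial Intelligence Research*, 55:361–387, 2016.

Zabinsky, Z. B., Smith, R. L., McDonald, J. F., Romeijn, H. E., and Kaufman, D. E. Improving Hit-and-Run for global optimization. *Journal of Global Optimization*, 3:171–192, 1993.

## A. Proofs of Theoretical Results

### A.1 Global Convergence

**Lemma 1.** *Let $B(c,r)\subset B(x,D)$ and $\lambda\in(0,1]$. With probability at least $\frac12(r/D)^d\lambda^{d_e-1}$, a uniformly random line through $x$ contains a point $w$ that lies in the convex hull of $\{x\}\cup B(c,r)$ and satisfies $\|P(w-c)\|\le\lambda r$.*

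We deduce the proposition first.

**Proof of Proposition 1.** Define $\lambda>0$ by

$$\tfrac12(r/D)^d\lambda^{d_e-1}=p,\qquad p:=\tfrac1K\log\tfrac1\delta .$$

The claim is that $f(\hat x_K)-f^*\le MD^2\lambda^2+\epsilon$. If $\lambda>1$, this follows from (2).

Otherwise, condition on the past before iteration $i$ and apply Lemma 1 with $x=\hat x_{i-1}$ and $c=x^*$. With probability at least $p$, the line contains a point $w$ as in the lemma. This point lies in $\mathcal X$, by convexity if $d_e<d$, and because $\|w-x^*\|\le r$ if $d_e=d$. By (2), it satisfies $f(w)-f^*\le MD^2\lambda^2$. All $K$ iterations fail to contain such a point with probability at most $(1-p)^K\le e^{-pK}=\delta$. Outside this event, (1) gives the claim. ∎

**Proof of Lemma 1.** Choose orthonormal coordinates with origin $c$ whose first $d_e$ axes span $\mathcal Y$. Rotate these axes so that

$$x_1\le0,\qquad x_2=\dots=x_{d_e}=0 .$$

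Generate the random line by joining $x$ to a uniform point $z\in B(x,D)$.

Let $T$ be the half-ellipsoid obtained from the half-ball $\{y:\|y\|\le r,\ y_1>0\}$ by multiplying coordinates $2,\dots,d_e$ by $\lambda$. Since $T\subset B(c,r)\subset B(x,D)$,

$$\mathbb P[z\in T]=\frac{\operatorname{Vol}T}{\operatorname{Vol}B(x,D)}=\frac12\Big(\frac rD\Big)^d\lambda^{d_e-1}.$$

If $z\in T$, then $x_1\le0<z_1$. Hence some point $w=(1-t)x+tz$ with $t\in[0,1]$ has $w_1=0$, and

$$\|Pw\|=t\,\|(z_2,\dots,z_{d_e})\|\le\lambda r. \qquad ∎$$

**Remark 1 (Other exponents).** If $d_e=1$, the point $w$ is an exact minimizer. The regret then exceeds $\epsilon$ with probability at most $\exp(-K(r/D)^d/2)$.

On an arbitrary compact domain with an interior minimizer, shrink the first coordinate of $T$ by $\lambda$ as well and take $w=z$. This gives Proposition 1 with exponent $2/d_e$.

**Remark 2 (Boundary minimizers).** Let $\mathcal X=A+C$ with $A\subset\mathcal Y$ and $C\subset\mathcal Y^\perp$ convex, and let $\mathcal X$ contain some ball $B(a,r)$. This covers boxes with inactive coordinates, and all convex bodies when $d_e=d$. Here $\nabla f(x^*)=0$ can replace Assumption 2.

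To see this, apply Lemma 1 with $c=a+(1-\lambda)P(x^*-a)\in\mathcal X$ and with $2D$ in place of $D$. The resulting point satisfies $(I-P)w\in C$ and

$$Pw\in(1-\lambda)Px^*+\lambda PB(a,r)\subset A .$$

Thus $w\in\mathcal X$ and $\|P(w-x^*)\|\le\lambda D$. Proposition 1 follows with $(2D/r)^d$ in place of $(D/r)^d$.

### A.2 Local Convergence

**Proof of Proposition 2.** Put $x=\hat x_{i-1}$ and $g=\nabla f(x)$, and let $x+v$ minimize $f$ on $\mathcal X_c$. The feasible point in the hypothesis minimizes the quadratic upper bound given by smoothness along the line. So for every $h\in\mathbb R$,

$$f(\hat x_i)-f(x)-\epsilon\le h\langle g,l_i\rangle+\tfrac\beta2h^2 .$$

For $h=\frac\alpha\beta\langle v,l_i\rangle$, the right side has conditional expectation

$$\frac{\alpha}{\beta d}\Big(\langle g,v\rangle+\frac\alpha2\|v\|^2\Big)\le-\frac{\alpha}{\beta d}\big(f(x)-f_c^*\big),$$

by strong convexity. Iterating and summing the geometric series gives the claim. ∎

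### A.3 Domain Constraints

Exact line search has every accuracy $\epsilon>0$. The bound to be tested is therefore $C(\log(1/\delta)/K)^2$, for a constant $C$. The third coordinate of a uniform unit vector $l\in\mathbb R^3$ is uniform on $[-1,1]$, so

$$\mathbb P[\|Pl\|\le a]\le a^2 . \tag{3}$$

**Example 1.** Let $\mathcal X$ consist of $B(0,1)$, the point $(0,0,2)$, the starting point $\hat x_0=(1,0,2)$, and the annuli

$$A_n=\{x:\ 2^{-n}\le\|Px\|\le2^{1-n},\ x_3=2+1/n\},\qquad n\ge5 .$$

This set is compact, and the origin is an interior minimizer.

Consider the line through $\hat x_0$ and a point $y\in A_n$. At height $2+1/j$, with $j\ge5$ and $j\ne n$, its first coordinate has absolute value

$$\frac{|j-n+ny_1|}{j}\ge\frac1{2j}>2^{1-j}.$$

At heights at most $1$, its first coordinate exceeds $1$. The line therefore meets $\mathcal X$ only in $\hat x_0$ and $y$. It follows that $q_n:=\mathbb P[\hat x_1\in A_n]>0$.

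Almost surely no line is horizontal. A move away from $y\in A_n$ then changes the height by at least $1/(2n^2)$ and the projection by at most $2^{2-n}$. By (3), its probability is at most $p_n=64n^44^{-n}$. Hence, for large $n$,

$$\mathbb P[f(\hat x_K)\ge4^{-n}]\ge q_n(1-p_n)^K .$$

The claimed rate would bound the left side by $\exp(-cK2^{-n})$, where $c=1/(2\sqrt C)$. Letting $K\to\infty$ gives $1-p_n\le\exp(-c2^{-n})$, which is false for large $n$.

**Example 2.** Let $\mathcal X=\{x:|x_2|+x_3^4\le x_1\le1\}$, whose minimizer is the origin. Start at $\hat x_0=(t^4,0,t)$ with $t=(32K)^{-1/6}$.

If $\hat x_0+h$ is feasible and no worse than $\hat x_0$, then $h_1\le0$. Since $(t+h_3)^4\ge t^4+4t^3h_3$, feasibility gives $|h_1|+|h_2|\le4t^3|h_3|$. By (3), each iteration leaves $\hat x_0$ with probability at most $16t^6=1/(2K)$. With probability at least $1/2$, the regret after $K$ iterations is thus $t^8=(32K)^{-4/3}$, which is not $\mathcal O(K^{-2})$.

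**Example 3.** Start at $(1,\dots,1)$. A line contains another feasible point only if no two coordinates of its direction have opposite signs, which has probability $2^{1-d}$. After $K=2^{d-2}$ iterations, the regret is still $2$ with probability at least $1/2$. Taking $\delta=1/4$ forces $C=\Omega(4^d)$.
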